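# Amplitude-Constrained Input Design: The 2/π Bound at Optimal Experiment Length, and a Quadratic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manchester proposed a semidefinite relaxation for designing amplitude-limited identification inputs and claimed that it is accurate to within $2/\pi$. The claim fails for short experiments. This paper determines when it is true and when it is sharp. For systems with $m$ inputs and memory $N$, a randomized polynomial-time algorithm finds a single admissible input whose information matrix is at least $2/\pi-\epsilon$ times the relaxed one, once the experiment length $n$ exceeds $C_\epsilon mN$. The order $mN$ is optimal. For one input, $2/\pi$ is the exact asymptotic worst-case ratio throughout $N\ll n\le N^{2-\delta}$, and the exponent $2$ cannot be increased. The same threshold governs output amplitude constraints: below it there is no uniform accuracy bound, and above it there is one for systems of bounded gain. The proofs rest on a matrix form of the de Leeuw–Kahane–Katznelson theorem and on a central limit theorem for multisines that is uniform in their phases and amplitudes.

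## I. Introduction

An identification experiment should extract as much information as possible in limited time and within the limits of the equipment. For long experiments with power limits, the design problem is convex in the input spectrum and is well understood [2], [3]. Actuators, however, limit amplitude, and the finite-time problem with amplitude limits is nonconvex.

Manchester [1] relaxed this problem to a semidefinite program and stated that the true optimum is at least $2/\pi$ times the relaxed one for every nonnegative concave criterion. For linear criteria this is Nesterov's theorem [4]. The argument for concave criteria assumes that a maximizer of a minimum of affine functions also maximizes an active one. This is not so, and Section V gives counterexamples to the statement.

What remains is a bound on the *expected* information matrix of a random input. It does not provide one input that is informative in all parameter directions at once. The same paper asks whether a uniform bound survives output constraints, and considers this unlikely in view of [9].

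Later work applied the relaxation to model discrimination [6] and to linear measures of information [7]. Tu, Boczar, Packard and Recht [8] obtained a factor of two for a trace criterion on impulse responses of length $N$, using order $N$ experiments of length order $N$. We know of no valid earlier guarantee for general models and concave criteria with total length proportional to the memory.

This paper proves such a guarantee, for any number of inputs and with the best possible constant. It also locates the experiment length, $N^{2+o(1)}$, at which the worst-case behaviour changes.

### A. Rounding and Fourier Coefficients

Our input starts from the Gaussian sign rounding of [4], [5]. We show that the information it misses is bounded by a spectrum of small power, and we supply that spectrum in a short additional segment.

De Leeuw, Kahane and Katznelson [10] proved that every square-summable sequence is dominated by the Fourier coefficients of a bounded function. See also [11], and [12] for an entrywise matrix version. We use their repeated clipping, with orthogonal corrections, to obtain domination in the semidefinite order with a constant independent of dimension.

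Sharpness is harder, because a long experiment can visit different frequencies at different times. We need a set of almost $N$ frequencies on which *every* multisine with small coefficients is close in distribution to a Gaussian mixture. Such statements are classical for lacunary sets [14], and Bourgain [15] bounded low moments for dense random sets. At our density even the third absolute moment can be unbounded. We combine the product formula of Salem and Zygmund [14] with random sparsification in the manner of Maurey [16].

### B. Paper Structure

Section II states the problem. Section III proves the guarantee. Section IV proves sharpness and treats output constraints. Section V gives examples, and Section VI concludes.

### C. Notation

For Hermitian matrices, $X\ge Y$ means that $X-Y$ is positive semidefinite. Transpose and adjoint are $X'$ and $X^*$. The letter $C$ denotes a constant that may change from line to line and is absolute unless stated otherwise.

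On $\mathbb Z_q$, the mean over $t$ is $\langle\cdot\rangle$. We put $e_j(t)=e^{2\pi ijt/q}$, $\hat x(j)=\langle x\,e_{-j}\rangle$ and $\|x\|_2^2=\langle|x|^2\rangle$. The projection onto the frequencies in a set $A$ is $P_A$. For a signal on $\mathbb Z$, $\|x\|^2=\sum_t|x(t)|^2$.

## II. Optimal Experiment Design

Consider a linear time-invariant model $y=\mathcal G_\theta u+\mathcal He$, initially at rest, with $\theta\in\mathbb R^d$ and Gaussian white noise $e$. The input $u(t)\in\mathbb R^m$ vanishes outside $1\le t\le n$. Let $f_a$ be the impulse response of $\mathcal H^{-1}\partial\mathcal G_\theta/\partial\theta_a$. As in [1], the reduced information matrix is

$$\bar I(u)_{ab}=\sum_{t=1}^n (f_a*u)(t)\,(f_b*u)(t).$$

Several outputs give a sum of such matrices. A filter has *length* $N$ if it is supported on $0,\dots,N-1$. The model has *memory* $N$ if every $f_a$ has length $N$.

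### A. Optimality Criteria

A criterion is a nonnegative concave function $J$ on the positive semidefinite cone. Concavity and nonnegativity along rays show that $J$ is monotone and that $J(cX)\ge cJ(X)$ for $0\le c\le1$. We normalize the classical criteria so that $J_E\le J_A\le J_D$:

$$J_E(X)=\lambda_{\min}(X),\qquad J_A(X)=d/\operatorname{Tr}X^{-1},\qquad J_D(X)=(\det X)^{1/d}.$$

### B. Constraints

An input is *admissible* if $|u_i(t)|\le1$ for all $i,t$. The relaxation of [1] replaces $uu'$ by a positive semidefinite matrix with diagonal at most one. Such a matrix is the covariance of a random input $\xi$, so the two optimal values are

$$v^\star=\max_{|u_i(t)|\le1}J(\bar I(u)),\qquad v_R=\max_{\mathbb E\xi_i(t)^2\le1}J(\mathbb E\bar I(\xi)).$$

With an *output constraint* we also require $|(\mathcal Gu)(t)|\le1$ for $t\le n$, where $\mathcal G$ is the nominal system. Its relaxation is $\mathbb E(\mathcal G\xi)(t)^2\le1$.

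## III. Amplitude-Constrained Problem

**Theorem 1.** *Let $0<\epsilon\le1/8$ and $n\ge C\epsilon^{-3}\log(1/\epsilon)\,mN$. Let $\xi$ be a random input with $\sum_t\mathbb E\xi_i(t)^2\le n$ for each $i$. There is an admissible input $u$ such that*

$$\sum_{t=1}^n(f*u)(t)^2\ \ge\ \Big(\frac2\pi-\epsilon\Big)\,\mathbb E\|f*\xi\|^2 \tag{1}$$

*for every filter $f$ of length $N$. Consequently $\bar I(u)\ge(2/\pi-\epsilon)\mathbb E\bar I(\xi)$ simultaneously for all models of memory $N$, and for every criterion*

$$(2/\pi-\epsilon)\,v_R\le v^\star\le v_R .$$

Only the power of $\xi$ is restricted, so the theorem also compares amplitude-limited experiments with power-limited ones.

We build $u$ from *blocks* $x:\mathbb Z_M\to\mathbb R^m$. An *array* $X:\mathbb Z_M\to\mathbb R^{m\times L}$ has $L$ blocks as its columns. A *spectrum* is a family of $m\times m$ matrices $\Psi(j)\ge0$ with $\Psi(-j)=\overline{\Psi(j)}$. The spectrum of an array and the power of a spectrum are

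$$S_X(j)=\frac1L\hat X(j)\hat X(j)^*,\qquad \mathcal P(\Psi)=\max_i\sum_j\Psi_{ii}(j).$$

Inequalities between spectra hold at every $j$. We use the elementary bound

$$\pm(AH^*+HA^*)\le\delta AA^*+\delta^{-1}HH^*,\qquad\delta>0, \tag{2}$$

and two lemmas.

**Lemma 1.** *If $L\ge2m$, then for every spectrum $\Psi$ there is an array $X$ of $L$ blocks with $S_X\ge\Psi$ and all entries bounded by $C\,\mathcal P(\Psi)^{1/2}$.*

*Proof.* We first construct one correction. Let $X$ be any array and let $\mathcal P(\Psi)\le\sigma^2$. We claim that there is an array $Y$ with

$$S_{X+Y}=S_X+\Psi,\qquad Z_i:=\frac1L\sum_l\langle Y_{il}^4\rangle\le C_0^2\sigma^4\quad\text{for all }i, \tag{3}$$

where $C_0$ is absolute.

The row vectors orthogonal to the rows of $\hat X(j)$ form a space $V_j$ of dimension at least $L/2\ge m$. Choose $W_j$ uniformly among matrices with $m$ orthonormal rows in $V_j$, and put

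$$\hat Y(j)=\sqrt L\,\Psi(j)^{1/2}W_j .$$

Make independent choices for different pairs $\pm j$, conjugate choices at $j$ and $-j$, and real choices when $j=-j$. Then $Y$ is real and the identity in (3) holds.

Fix $i$. Row $i$ of $\hat Y(j)$ is distributed as $\sqrt{L\Psi_{ii}(j)}\,w_j$, with $w_j$ uniform on the unit sphere of $V_j$. Realize $w_j$ as the direction of the projection onto $V_j$ of a standard Gaussian row $G_j$ of length $L$. Then $\mathbb E[G_j\mid w_j]=\beta_jw_j$ with $\beta_j\ge\sqrt L/2$.

Thus row $i$ of $Y$ is a conditional expectation of a Gaussian array whose columns are independent and whose entries have variance at most $4\sigma^2$. For that array, $Z_i$ has mean at most $48\sigma^4$ and variance at most $C\sigma^8/L$. Jensen's inequality gives

$$\mathbb E\sum_i(Z_i-48\sigma^4)_+^2\le C\sigma^8m/L\le C\sigma^8 .$$

Hence (3) holds with probability at least $1/2$.

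Now normalize $\mathcal P(\Psi)=1/2$, and start from $X_0=0$ and $\Psi_0=\Psi+I/(2M)$. Given $\mathcal P(\Psi_k)\le16^{-k}$, choose $Y_k$ by (3) for $X_k$ and $\Psi_k$. Clip its entries at $\ell_k=8C_02^{-k}$, and let $H_k$ be the part removed. With $\delta_k=4^{-k-1}$, set

$$X_{k+1}=X_k+Y_k-H_k,\qquad\Psi_{k+1}=\delta_k^{-1}S_{H_k}.$$

Entrywise $|H_k|\le Y_k^2/\ell_k$, so

$$\mathcal P(\Psi_{k+1})\le C_0^2\,256^{-k}/(\delta_k\ell_k^2)=16^{-k-1}.$$

By (2) and (3),

$$S_{X_{k+1}}+\Psi_{k+1}\ge(1-\delta_k)(S_{X_k}+\Psi_k).$$

Therefore $S_{X_k}\ge\frac23\Psi_0-m16^{-k}I$, which is at least $\frac23\Psi$ once $16^k\ge3mM$. The entries of $X_k$ are bounded by $\sum_k\ell_k=16C_0$. Multiply by $\sqrt{3/2}$. ∎

**Lemma 2.** *Let $\Phi$ be a spectrum with $\sum_j\Phi_{ii}(j)=1$ for all $i$. Put $T=16\log(1/\epsilon)$ and $L=\lceil Tm/\epsilon^2\rceil$. There are an array $X$ of $L$ blocks with entries $\pm1$ and a spectrum $\Psi$ such that*

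$$S_X+\Psi\ge(2/\pi-\epsilon)\Phi,\qquad\mathcal P(\Psi)\le C\epsilon .$$

*Proof.* Write $A(j)=\Phi(j)^{1/2}$ and $\alpha=\sqrt{2/\pi}$. Let $z(j)$ be standard complex Gaussian vectors, independent except that $z(-j)=\overline{z(j)}$, and real when $j=-j$. The block $\zeta$ with $\hat\zeta=Az$ has standard normal entries. For $x=\operatorname{sgn}\zeta$, Gaussian regression (Bussgang's identity [13]) gives $\mathbb E\,\hat xz^*=\alpha A$.

At each frequency define

$$w=z\,\mathbf 1\{|z|^2\le Tm\},\qquad v=\alpha\hat x-\tfrac12\alpha^2Aw .$$

Expanding $(\hat x-\alpha Aw)(\hat x-\alpha Aw)^*\ge0$ gives $\hat x\hat x^*\ge vw^*A+Awv^*$. Take $L$ independent copies, and put

$$\Delta=\frac1L\sum_l v_lw_l^*-\tfrac12\alpha^2A,\qquad\Psi=\epsilon^{-1}\Delta\Delta^* .$$

By (2),

$$S_X\ge\alpha^2\Phi+\Delta A+A\Delta^*\ge(\alpha^2-\epsilon)\Phi-\Psi .$$

Let $\Delta_i$ be the vector formed from row $i$ of all the $\Delta(j)$. It remains to show that $\mathbb E\max_i|\Delta_i|^2\le C\epsilon^2$.

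*Mean.* We have $\mathbb E(z-w)(z-w)^*=\gamma_jI$. Here $\gamma_j\le Ce^{-T/8}=C\epsilon^2$, because $\mathbb E\exp(|z|^2/(4m))\le\sqrt2$. Also

$$\mathbb E\Delta=-\alpha\,\mathbb E\hat x(z-w)^*+\tfrac12\alpha^2\gamma_jA .$$

Cauchy–Schwarz and $\sum_j|\hat x_i(j)|^2=1$ give $|\mathbb E\Delta_i|\le C\epsilon$.

*Fluctuation.* Regard $V=(v_i(j)w(j)^*)_j$ as a vector in a real Euclidean space, and put $a^2=\sum_j|v_i(j)|^2$. Since $a^2\le2+2\langle\zeta_i^2\rangle$, we have $\mathbb Ea^4\le C$. Moreover $|V|^2\le Tma^2$.

For any unit vector $h=(h_j)_j$, the square of the inner product of $V$ with $h$ is at most $a^2\sum_j|h_jz(j)|^2$. This has mean at most $C$, by Cauchy–Schwarz and the triangle inequality in $L^2$.

Let $Q_i=|\sum_l(V_l-\mathbb EV)|^2$. Separating diagonal from off-diagonal terms gives

$$\mathbb EQ_i\le CLTm,\qquad\operatorname{Var}Q_i\le C(LT^2m^2+L^2Tm).$$

Since $m\le L$,

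$$\mathbb E\max_iQ_i\le CLTm+\Big(\sum_i\operatorname{Var}Q_i\Big)^{1/2}\le CLTm\le C\epsilon^2L^2 .$$

Together with the bound on the mean, this proves the lemma. ∎

*Proof of Theorem 1:* It suffices to obtain (1) with $C\epsilon$ in place of $\epsilon$. Take $L$ as in Lemma 2, $L'=\lceil C_1\epsilon L\rceil$ with $C_1$ a large constant, and $M=\lfloor n/(L+L')\rfloor-N$. The hypothesis on $n$ ensures that $M\ge2N$ and $L(M-N)\ge(1-C\epsilon)n$.

Let $\xi^s$ be the block $(\xi(s),\dots,\xi(s+M-1))$, and set

$$\Phi(j)=\frac1n\sum_{s\in\mathbb Z}\mathbb E\,\widehat{\xi^s}(j)\widehat{\xi^s}(j)^* .$$

Then $\mathcal P(\Phi)\le1$. Add a nonnegative diagonal matrix to make each channel's power exactly one.

For $f$ of length $N$, let $F_j=\sum_sf(s)e^{-2\pi ijs/M}$. Cyclic and ordinary convolution agree at $M-N+1$ positions of each block. Parseval's identity therefore gives

$$\sum_jF_j\Phi(j)F_j^*\ge\frac{M-N}{Mn}\,\mathbb E\|f*\xi\|^2. \tag{4}$$

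Apply Lemma 2 to $\Phi$. Then apply Lemma 1, with $L'\ge2m$ blocks, to $(L/L')\Psi$. For $C_1$ large enough these additional blocks are bounded by one. We obtain $L+L'$ admissible blocks $x_l$ with

$$\sum_l\hat x_l\hat x_l^*\ge L(2/\pi-\epsilon)\Phi. \tag{5}$$

Play the blocks in succession, each preceded by a copy of its last $N-1$ samples, and pad with zeros to length $n$. The response of $f$ contains the full cyclic response to every block. By (4) and (5), its energy up to time $n$ is at least

$$(2/\pi-\epsilon)\,\frac{L(M-N)}n\,\mathbb E\|f*\xi\|^2 .$$

This proves (1). Taking $f=\sum_az_af_a$ gives the matrix inequality, and Section II-A gives the bound on $v^\star$. ∎

### A. Finding a Feasible Solution

The proof is an algorithm.

1. Form $\Phi$ from the relaxed covariance.
2. Draw the sign blocks of Lemma 2, repeating until $\mathcal P(\Psi)\le C\epsilon$.
3. Run the $O(\log(mM))$ rounds of Lemma 1, checking (3) in each.
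4. Concatenate the blocks.

Each random trial succeeds with probability at least $1/2$ for suitable constants. The expected cost is polynomially many Gaussian draws, Fourier transforms and matrix factorizations.

### B. Infinite Impulse Responses

Split a filter as $f=f^0+f^1$, where $f^0$ consists of its first $N$ taps. For every stable model there is an $N$ such that $\|f^1\|_{\ell^1}\le\epsilon\|f^0\|$ on the span of the $f_a$. With this $N$, the matrix inequality of Theorem 1 holds with $2/\pi-C\epsilon$ whenever $\mathbb E\xi_i(t)^2\le1$.

To see this, apply (1) to the second-moment matrix $(1-8\epsilon)\mathbb E\xi\xi'+8\epsilon I$. The white component contributes at least $4\epsilon n\|f^0\|^2$. The response of $f^1$ to $u$, or to $\xi$ in expectation, has energy at most $\epsilon^2n\|f^0\|^2$. Use (2) with $\delta=\epsilon$ once for $u$ and once for $\xi$. The two additive losses total at most $2\epsilon n\|f^0\|^2$ and are absorbed by the white component.

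## IV. Sharpness and Output Constraints

From here on $m=1$, except in Example 2. Let $\kappa(N,n)$ be the infimum of $v^\star/v_R$ over models of memory $N$ and criteria with $v_R>0$. Fix $\Gamma\ge2$. Define $\kappa_{\rm out}(N,n)$ in the same way with the output constraint imposed, allowing all nominal systems of length $N$ and $H_\infty$ gain at most $\Gamma$.

**Theorem 2.** *Fix $0<\delta<1$. If $N\to\infty$, $n/N\to\infty$ and $n\le N^{2-\delta}$, then*

$$\kappa(N,n)\to\frac2\pi,\qquad\kappa_{\rm out}(N,n)\to0 .$$

*One sequence of models attains both limits for each of $J_D$, $J_A$ and $J_E$.*

An elementary time-sharing argument shows that the exponent $2$ is best possible in both statements.

**Proposition 1.** *If $n/N^2\to\infty$, then $\liminf\kappa\ge8/\pi^2$ and $\liminf\kappa_{\rm out}\ge1/96$.*

### A. A Central Limit Theorem Uniform in the Coefficients

Theorem 2 will be deduced from the following result.

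**Theorem 3.** *Fix $0<\delta<1$ and $\eta>0$. For every large odd $q$ there is a set $\Omega=-\Omega\subset\mathbb Z_q\setminus\{0\}$, with $|\Omega|\ge q^{1-\delta}/2$, having the following property.*

*Let $g,h$ be real functions on $\mathbb Z_q$ with $\|g\|_2,\|h\|_2\le1$. Suppose that $\hat g$ is supported on $\Omega$, that $\hat h$ has $r_0$ nonzero entries, and that $\tau=\max|\hat g|$ satisfies*

$$\tau\le q^{-\eta},\qquad r_0\tau^2\le(\log q)^{-2}.$$

*Then there is $v:\mathbb Z_q\to[0,C_\delta]$ with $\langle v\rangle=\|g\|_2^2+o(1)$ such that, for each fixed real $\lambda$,*

$$\langle e^{i\lambda(h+g)}\rangle=\langle e^{i\lambda h-\lambda^2v/2}\rangle+o(1). \tag{6}$$

*The errors tend to zero as $q\to\infty$, uniformly in $g$ and $h$.*

Thus $h+g$ is asymptotically distributed as $h+\sqrt v\,Z$, with $Z$ an independent standard normal variable. The coefficients may be chosen after seeing $\Omega$. The set comes from the next lemma.

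Say that a function has *complexity* $r$ if it has the form

$$e_x\,e^{iY_0}\prod_{l\ge1}(1+iY_l),$$

where the $Y_l$ are real and together have at most $r$ nonzero Fourier coefficients, each of modulus at most $q$.

**Lemma 3.** *Fix an integer $s>4/\delta$. For large odd $q$ there is a symmetric $\Omega\subset\mathbb Z_q\setminus\{0\}$ with $|\Omega|\ge q^{1-\delta}/2$ such that:*

*(a) For every $s$-element set $X$, fewer than $s^3$ elements $j$ satisfy $j+X\subset\Omega$.*

*(b) For every $\phi$ of complexity $r$, $1\le r\le2q$, there is a set $B$ with $|B|\le64r/\delta$ and $\|P_{\Omega\setminus B}\phi\|_2\le q^{-\delta/5}\|\phi\|_2$.*

*Proof.* Include each nonzero pair $\pm j$ independently with probability $\rho=q^{-\delta}$. The size bound holds with probability tending to one.

If (a) fails, a greedy choice gives $s$ disjoint translates of $X$ inside $\Omega$. They meet at least $s^2/2$ pairs. This has probability at most $q^{2s}\rho^{s^2/2}=o(1)$.

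For (b), round the real and imaginary parts of the coefficients towards zero to multiples of $q^{-4}$. Since $|1+iY_l|\ge1$, this changes $\phi$ by a relative error at most $q^{-2}$ at every point. Listing the frequency, value and factor of each coefficient shows that there are at most $q^{14r}$ rounded functions.

Fix one of them, rescale it to $\|\phi\|_2=1$, and give the pair $\pm j$ the weight

$$b_j=\min\{1,\ r\rho^{-1/2}(|\hat\phi(j)|^2+|\hat\phi(-j)|^2)\}.$$

Let $W$ be the total weight of the selected pairs. By convexity,

$$\mathbb E\rho^{-W/2}\le\exp\Big(\rho^{1/2}\sum_jb_j\Big)\le e^r .$$

Hence $\Pr(W>32r/\delta)\le e^rq^{-16r}$. With probability $1-o(1)$, we therefore have $W\le32r/\delta$ for all $r$ and all rounded functions.

Let $B$ consist of the selected pairs of weight one. The other selected pairs carry energy at most $32\rho^{1/2}/\delta$. Adding the rounding error proves (b). ∎

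*Proof of Theorem 3:* Take $\Omega$ from Lemma 3. In this proof $C$ may depend on $\delta,\eta,\lambda$, and $c>0$ on $\delta,\eta$.

*Step 1: clusters.* Put $\vartheta=q^{-\eta/s^2}$. Call $y$ *popular* if

$$\sum_{j:\ j+y\in\Omega}|\hat g(j)|^2\ge\vartheta .$$

There are fewer than $k_0=\lceil2s/\vartheta\rceil$ popular elements. Otherwise, sum this inequality over $k_0$ of them. By (a), at most $s^3k_0^s$ frequencies are counted $s$ or more times. We would get

$$2s\le s+s^3k_0^{s+1}\tau^2=s+o(1).$$

Let $\Lambda$ be the symmetric set consisting of zero and the popular elements. Join two elements of $\Omega$ when their difference lies in $\Lambda$. If the component of $j$ has at least $s$ elements, then $j+X\subset\Omega$ for some $s$-element subset $X$ of the $s$-fold sum $\Lambda+\dots+\Lambda$. By (a), these $j$ carry energy at most $s^3k_0^{s^2}\tau^2=o(1)$. Delete them from $g$, which does not affect (6).

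Merge each remaining component with its negative. This gives symmetric clusters $\Omega_l$, each of size less than $2s$. Put $Y_l=P_{\Omega_l}g$, and order the clusters so that $c_l=\|Y_l\|_2$ is nonincreasing. Write $g_S=\sum_{l\in S}Y_l$ and $\Omega_S=\bigcup_{l\in S}\Omega_l$. The function $v=\sum_lY_l^2$ satisfies

$$\langle v\rangle=\|g\|_2^2,\qquad\sum_j|\hat v(j)|\le2s, \tag{7}$$

by Cauchy–Schwarz within each cluster. In particular $v\le2s$.

For disjoint index sets $S,S'$ and every $y$,

$$\sum_{j\in\Omega_S:\ j+y\in\Omega_{S'}}|\hat g(j)|^2\le\vartheta. \tag{8}$$

Indeed, the sum is empty when $y\in\Lambda$, and all other $y$ are unpopular.

*Step 2: products have sparse spectrum on other clusters.* Let $w=e_xe^{i\lambda h}$ with $x$ arbitrary. Let $S,S'$ be disjoint, and let

$$\phi=w\prod_{l\in S}(1+ia_lY_l),\qquad a_l\in\mathbb R,\quad|a_l|\le2|\lambda| .$$

Fix $0<p<1$. We claim that, for large $q$, there is a set $B$ with

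$$|B|\le C(p|S|+r_0+1),\qquad\|P_{\Omega_{S'}\setminus B}\phi\|_2\le q^{-c}, \tag{9}$$

where $C$ and $c$ do not depend on $p$.

Let the $z_l$ be independent, equal to $1/p$ with probability $p$ and to zero otherwise. Put $\phi_z=w\prod_{l\in S}(1+iz_la_lY_l)$, and let $\phi_z^{(l)}$ omit the factor $l$. Then $\mathbb E\phi_z=\phi$. Since $v\le2s$, all these products are bounded by a constant $C_p$. The Efron–Stein inequality [17], applied to each Fourier coefficient, gives

$$\mathbb E\|P_{\Omega_{S'}}(\phi_z-\phi)\|_2^2\le\frac Cp\sum_{l\in S}\mathbb E\|P_{\Omega_{S'}}(Y_l\phi_z^{(l)})\|_2^2 .$$

We have $|\phi_z^{(l)}-\phi_z|\le C_p\tau$. Also, by Cauchy–Schwarz within each cluster and then (8),

$$\sum_{l\in S}\|P_{\Omega_{S'}}(Y_l\phi_z)\|_2^2\le2s\sum_y|\hat\phi_z(y)|^2\!\!\sum_{j\in\Omega_S:\ j+y\in\Omega_{S'}}\!\!|\hat g(j)|^2\le C_p\vartheta .$$

Thus $\mathbb E\|P_{\Omega_{S'}}(\phi_z-\phi)\|_2^2\le C_p(\vartheta+\tau^2)$. By Markov's inequality, some $z$ has squared error at most three times this bound and at most $2p|S|$ nonzero entries. Applying Lemma 3(b) to that $\phi_z$ proves (9).

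*Step 3: summation over scales.* Let $\Pi=\prod_l(1+i\lambda Y_l)$. We show that

$$\langle w(\Pi-1)\rangle=o(1),\quad\text{uniformly in }x. \tag{10}$$

Put $A_k=\{l:2^k\le l<2^{k+1}\}$ and $\sigma_k=\|g_{A_k}\|_2$. There are $O(\log q)$ nonempty scales, and

$$\sum_k\sigma_k^2\le1,\qquad\sum_k2^kc_{2^k}^2\le2. \tag{11}$$

For $S\subset A_k$ and $|a|\le2|\lambda|$, define

$$D_k(S,a)=\prod_{l<2^k}(1+i\lambda Y_l)\cdot\Big(\prod_{l\in S}(1+iaY_l)-1\Big).$$

Pointwise $|D_k(S,a)|\le C(|g_S|+\sum_{l\in S}Y_l^2)$, so $\|D_k(S,a)\|_2\le C\sigma_k$.

Let $S'\subset\{l\ge2^k\}$ be disjoint from $S$. The Fourier coefficients of $g_{S'}$ are at most $\min(c_{2^k},\tau)$. Apply (9) to the two products whose difference is $wD_k(S,a)$. Splitting Parseval's sum at the exceptional frequencies gives

$$|\langle w\,g_{S'}D_k(S,a)\rangle|\le C\sigma_k\big(\sqrt{p2^k}\,c_{2^k}+\sqrt{r_0+1}\,\tau\big)+Cq^{-c}. \tag{12}$$

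Let $S_k$ be a uniformly random subset of $A_k$, and let $b$ be uniform on $[0,1]$. Differentiating $\prod_{l\in A_k}(1+ib\lambda Y_l)$ in $b$ and integrating gives

$$\prod_{l\in A_k}(1+i\lambda Y_l)-1=2i\lambda\,\mathbb E\Big[g_{A_k\setminus S_k}\prod_{l\in S_k}(1+2ib\lambda Y_l)\Big].$$

Insert this in $\Pi-1=\sum_kD_k(A_k,\lambda)$. Use $2\mathbb Eg_{A_k\setminus S_k}=g_{A_k}$, and telescope the product over $l<2^k$ once more. The result is

$$\Pi-1=i\lambda g+i\lambda\sum_kg_{\{l\ge2^{k+1}\}}D_k(A_k,\lambda)+2i\lambda\sum_k\mathbb E\big[g_{A_k\setminus S_k}D_k(S_k,2b\lambda)\big].$$

By (9) with $S$ empty, $\langle wg\rangle=o(1)$. Every other term is covered by (12). Using (11),

$$|\langle w(\Pi-1)\rangle|\le C\sqrt p+C\tau\sqrt{(r_0+1)\log q}+o(1)=C\sqrt p+o(1).$$

Since $p$ is arbitrary, (10) follows.

*Step 4: the characteristic function.* As $\sum_l|Y_l|^3\le C\tau$, we have uniformly

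$$e^{i\lambda g}=e^{-\lambda^2v/2}\,\Pi+o(1).$$

By (7), the Fourier coefficients of $e^{-\lambda^2v/2}$ have absolute sum at most $e^{s\lambda^2}$. Expand this function in characters and apply (10) to each. This proves (6). ∎

We need two consequences of Theorem 3. First, take $h=0$ and use $|x|=\frac2\pi\int_0^\infty(1-\cos\lambda x)\lambda^{-2}d\lambda$. Dominated convergence gives

$$\langle|g|\rangle=\sqrt{2/\pi}\,\langle\sqrt v\rangle+o(1)\le\sqrt{2/\pi}\,\|g\|_2+o(1). \tag{13}$$

Second,

$$\text{if }\|h+g-y\|_2=o(1)\text{ for some }|y|\le1,\text{ then }\|g\|_2=o(1). \tag{14}$$

To prove (14), pass to a subsequence along which the law of $(h,v)$ converges. By (6), the limiting variable $h+\sqrt vZ$ is bounded, so the limiting $v$ vanishes almost surely. Since $v\le2s$, we get $\langle v\rangle\to0$.

### B. Worst-Case Models

*Proof of Theorem 2:* Theorem 1 gives $\liminf\kappa\ge2/\pi$. We construct models that give the two upper bounds.

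*The model.* Choose an odd $q\sim N^{1-\delta/4}$, and put $R=\lfloor N/q\rfloor$. Take $\Omega$ from Theorem 3 with parameters $\delta/4$ and $\eta=\delta/10$. Let $\Omega^+$ contain one member of each pair $\pm j$ in $\Omega$, and put $K=|\Omega^+|$. The model has white noise and impulse response $\sum_{j\in\Omega^+}\theta_jf_j$, where

$$f_j(t)=\frac2{Rq}\cos\frac{2\pi jt}q,\qquad0\le t<Rq .$$

The nominal parameters all equal one. Summing geometric series gives, for every $\omega$ and $\ell$,

$$\sum_{j\in\mathbb Z_q}\Big|\sum_{t=0}^{\ell-1}e^{i(2\pi j/q-\omega)t}\Big|\le\ell+Cq\log q. \tag{15}$$

For large $N$, the nominal system and all truncations of its impulse response therefore have gain at most $2$.

*The relaxed value.* With independent uniform phases, let

$$\xi(t)=\sqrt{2/K}\sum_{j\in\Omega^+}\cos(2\pi jt/q+\varphi_j),\qquad1\le t\le n .$$

This input has variance one. For $t\ge Rq$, the signals $f_j*\xi$ are uncorrelated and have variance $1/K$. Thus $v_R\ge(n-N)/K$ for all three criteria. By the gain bound, $\xi/2$ also satisfies the relaxed output constraint. In that problem $v_R\ge(n-N)/(4K)$.

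*Reduction to periods.* Let $u$ be admissible, and put $\bar u(t)=R^{-1}\sum_{r=0}^{R-1}u(t-rq)$. Then

$$|\bar u|\le1,\qquad|\bar u(t+q)-\bar u(t)|\le2/R .$$

For $1\le b\le T:=\lceil n/q\rceil$, let $x_b$ be the restriction of $\bar u$ to the period $(b-1)q<t\le bq$, viewed on $\mathbb Z_q$. On this period,

$$(f_j*u)(t)=(P_{\{\pm j\}}x_b)(t)+\frac2q\sum_{a=0}^{q-1}\cos\frac{2\pi ja}q\;d_b(t-a). \tag{16}$$

Here $d_b(t)=\bar u(t)-\bar u(t+q)$ on period $b-1$, and $d_b=0$ elsewhere. By Bessel's inequality, the squares of the error terms sum over $j$ to at most $8/R^2$.

Put $\mu_j=T^{-1}\sum_b\|P_{\{\pm j\}}x_b\|_2^2$, so that $\sum_j\mu_j\le1$. Since $qT\sim n$, (16) gives, uniformly in $A\subset\Omega^+$,

$$\frac1n\sum_{j\in A}\bar I(u)_{jj}\le\sum_{j\in A}\mu_j+o(1). \tag{17}$$

Choose $A=\{j:\mu_j\le K^{-1}\log^2K\}$. It omits at most $K/\log^2K$ indices. Since $T/K\le CN^{-\delta/4}$, for large $N$,

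$$|\hat x_b(j)|\le\sqrt{T\mu_j}\le q^{-\delta/9}\qquad(j\in A,\ \text{all }b). \tag{18}$$

This is where the quadratic bound on $n$ enters. There are too few periods to give most frequencies a large amplitude even once.

*Input constraint.* Put $g=P_{A\cup-A}x_b$. By (13) and (18),

$$\|g\|_2^2=\langle x_bg\rangle\le\langle|g|\rangle\le\sqrt{2/\pi}\,\|g\|_2+o(1).$$

Averaging over $b$ gives $\sum_{j\in A}\mu_j\le2/\pi+o(1)$.

*Output constraint.* Sum (16) over $j$. By (15) with $\ell=q$, the summed error has root mean square $O(R^{-1}\log q)=o(1)$ on each period. For $b<T$, the function $P_\Omega x_b$ is therefore within $o(1)$ in $\|\cdot\|_2$ of a function bounded by one.

Put $\tau_k=q^{-\delta/10}(\log q)^{-k}$. For some integer $0\le k\le\sqrt{\log q}$, the coefficients of $P_\Omega x_b$ with modulus in $(\tau_{k+1},\tau_k]$ carry energy at most $(\log q)^{-1/2}$. Let $h$ collect the larger coefficients and $g$ the smaller ones.

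Then $r_0\le\tau_k^{-2}$, so Theorem 3 applies, and (14) gives $\|g\|_2=o(1)$. By (18), $g$ includes all the frequencies in $A$. The last period contributes at most $1/T$. Hence $\sum_{j\in A}\mu_j=o(1)$.

*The criteria.* Let $a=n^{-1}\sum_{j\in A}\bar I(u)_{jj}$. By (17), $a\le2/\pi+o(1)$ in the first problem and $a=o(1)$ in the second. Every diagonal entry of $\bar I(u)$ is at most $2n$. Hadamard's inequality and the arithmetic–geometric mean inequality give

$$J_D(\bar I(u))\le n\,(a/|A|)^{|A|/K}\,2^{1-|A|/K}\le(a+o(1))\,\frac nK .$$

The last step uses $1-|A|/K\le1/\log^2K$. All estimates are uniform in $u$, and $J_E\le J_A\le J_D$. Comparison with the relaxed values completes the proof. ∎

### C. Beyond the Threshold

*Proof of Proposition 1:* Let $\xi$ be feasible for the relaxation. There is a measure $\nu$ of mass at most one with $\mathbb E\|f*\xi\|^2=n\int|F|^2d\nu$, where $F$ is the frequency response of $f$.

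Put $M=\lceil\sqrt n\rceil$. Suppose that a random pulse $x$ of length $M$ satisfies the amplitude constraints at all times, and that

$$\mathbb E\|f*x\|^2\ge\beta M\int|F|^2d\nu \tag{19}$$

for all $f$ of length $N$. The energy $\|f*x\|^2$ is linear in $N$ autocorrelations of $x$. By Carathéodory's theorem, we may assume that $x$ takes at most $N+1$ values, with probabilities $p_k$.

Play the $k$th value $\lceil p_kL\rceil$ times, each time followed by $N$ zeros, where $L=n/(M+N)-N-1$. This fits in time $n$, and $LM\sim n$. Hence $v^\star\ge(\beta-o(1))v_R$.

For the input constraint, draw $\omega$ from $\nu$ and a phase $\varphi$ uniformly. Use $x(t)=\operatorname{sgn}\cos(\omega t+\varphi)$, and use the zero pulse with any remaining probability. At each of $M-N+1$ times, the first harmonic in $\varphi$ contributes $8|F(\omega)|^2/\pi^2$ to the mean square response. So (19) holds with $\beta=8/\pi^2-o(1)$.

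For the output constraint, let $G$ be the nominal frequency response. The response after time $n$ depends only on the last $N$ inputs, so $\int|G|^2d\nu\le1+\Gamma^2N/n\le2$. Put $\gamma=\max(1,|G|)$, draw $\omega$ from the subprobability measure $\gamma^2\nu/3$, and use

$$x(t)=\frac{w(t)\cos(\omega t+\varphi)}{2\gamma(\omega)},\qquad w(t)=\sin^2(\pi t/M)\,\mathbf 1_{[0,M]}(t).$$

Bernstein's inequality gives $|G'|\le\Gamma N$. The Fourier transform $W$ of $w$ on the real line satisfies $\int|\omega W(\omega)|\,d\omega\le C/M$. Fourier inversion therefore bounds the output by $\frac12+C\Gamma N/M\le1$.

By Cauchy–Schwarz, the response of $f$ to $w(t)e^{i\omega t}$ has energy at least $|F(\omega)|^2(M/2)^2/(M+N)$. Averaging over $\varphi$ and $\omega$ gives (19) with $\beta=1/96-o(1)$. ∎

## V. Illustrative Examples

**Example 1: the unrestricted bound is false.** Take $m=1$ and $n=N$, with the $N$ impulse response coefficients as parameters. Then $\bar I(u)=T'T$, where $T$ is triangular with diagonal $u(1)$. For $J_D$, this gives $v^\star=1$. White noise gives the relaxed matrix $\operatorname{diag}(N,\dots,1)$. Hence

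$$v^\star/v_R\le(N!)^{-1/N}\le e/N .$$

The ratio is below $2/\pi$ already at $N=3$. The positivity hypothesis $Q_{ii}>0$ of [1] can be met by adding $f_1$ to each of the other sensitivities, which changes no determinant.

**Example 2: the length $mN$ is necessary.** Take one output and $m\ge2$ inputs, with all $mN$ coefficients unknown. If $N\le n<mN$, every $\bar I(u)$ is singular, while white noise gives a nonsingular relaxed matrix. The ratio is zero for all three classical criteria.

The single-input results are collected below.

| Experiment length | Input constraint | Input and output constraints |
|---|---|---|
| $n=N$ | at most $e/N$ | at most $e/N$ |
| $N\ll n\le N^{2-\delta}$ | tends to $2/\pi$ | tends to $0$ |
| $n\gg N^2$ | at least $8/\pi^2-o(1)$ | at least $1/96-o(1)$ |

## VI. Conclusions

The semidefinite relaxation can be rounded to one admissible input that retains a fraction $2/\pi-\epsilon$ of the information in every parameter direction. The required length is a constant multiple, depending only on $\epsilon$, of the number of impulse response coefficients per output. For one input, the constant $2/\pi$ cannot be improved until the length is essentially quadratic in the memory. That is also where uniform bounds under output constraints begin.

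The constant in the required length has not been optimized, and only time-invariant amplitude limits were considered. The window $n=N^{2+o(1)}$ and the rate at which $\kappa_{\rm out}$ tends to zero are not determined here.
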